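\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathbb F}
\newcommand{\Mtwo}{M^{(2)}_{\max}}
\numberwithin{table}{section}

\begin{document}

\title{Nonlinear Locally Recoverable Codes with Two Recovery Views
Beat Linear Codes over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that linear codes can be far from optimal, over every field, when
each coordinate must have two $(r,\delta)$ recovery views with disjoint
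helper sets.  Put $t=r+\delta-1$.  For every $r\ge3$, all sufficiently large
$\delta$, all lengths $n\ge t^2$ divisible by $t$, and certain distances,
we prove that the maximum code size is $(1-o(1))q^k$ as $q\to\infty$, where
$q^k$ is the generalized Singleton bound.  The bound is attained for
infinitely many $q$ by product codes whose coefficients are partially
commuting matrices.  When $r$ is fixed and $\delta\to\infty$, for almost
all of these lengths of order $t^2$, every linear code over every field has
dimension at most $k-g$.  Here $g\ge1$, and the distance can be chosen so
that $g=(\frac14-o(1))r$ as $r\to\infty$.  The same loss applies to
vector-linear codes of any fixed symbol dimension.  For the explicit
parameters $(n,d,r,\delta)=(420,380,3,18)$, the maximum size is
$(1-o(1))q^7$, while no linear code has dimension greater than $6$.
\end{abstract}

\begin{IEEEkeywords}
Locally recoverable codes, availability, nonlinear codes, vector-linear
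codes, generalized Singleton bound.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

A locally recoverable code (LRC) restores a lost symbol from a few of the
remaining ones \cite{gopalan,prakash}.  Under $(r,\delta)$-locality, each
coordinate lies in a \emph{recovery view}: a set of at most $t=r+\delta-1$
coordinates on which the code has minimum distance at least $\delta$.
Codes with availability give each coordinate several views with disjoint
helper sets, so that it can be read along independent routes
\cite{rawat,tbf,cmst}.

Recent linear programming bounds are designed to hold without linearity,
both for one view \cite{lwx,kx} and for two \cite{kxhl}.  Yet all seven
maximum code sizes determined by Kang and Xiong \cite{kx} are attained by
linear codes.  This raises the question whether locality ever makes
linearity a real restriction.  Over a small alphabet the question is
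obscured, because nonlinear codes can win even without locality.  We
therefore fix $(n,d,r,\delta)$ and let the alphabet grow.  Without
locality, Reed--Solomon codes are then optimal.

With two views the answer changes.  Regard the views as the vertices of a
graph and the coordinates as its edges.  A code meeting the Singleton bound
must keep nonadjacent views independent.  Matrix coefficients can do this
for an arbitrary bipartite graph, by commuting exactly along its edges.
Over a field, dependence between views is given by boundedly many
polynomial equations, and a dense regular graph described by such equations
has asymptotically rational density.  Since the density is dictated by
$n/t^2$, most lengths are out of reach of linear codes.

Our results concern the parameters of Definition~\ref{def:admissible}.
In particular, $r\ge3$, $\delta$ is large compared with $r$, $n=mt$ with
$m\ge t$, and $d$ is the Singleton distance for a specified dimension $k$.

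\begin{enumerate}[label=(\roman*)]
\item The maximum size of a two-view code is $(1-o(1))q^k$ as
$q\to\infty$.  It equals $q^k$ for infinitely many $q$ in every
characteristic (Theorem~\ref{thm:construction}).

\item Let $t\to\infty$ with $r,k$ fixed and with $m/t$ tending to an
irrational number.  Then linear codes over all fields eventually have
dimension at most $k-g$, and so do vector-linear codes of fixed symbol
dimension (Theorem~\ref{thm:loss}).  The loss occurs for almost all $m$ of
order $t$.  For a suitable $k$ one can take $g=(\frac14-o(1))r$, which is
the true loss up to a factor of three (Corollary~\ref{cor:gap}).

\item For every $r\ge3$ we give explicit parameters at which the largest
linear dimension over large fields is exactly $k-1$
(Theorem~\ref{thm:explicit}).
\end{enumerate}

Thus nonlinear codes can be larger than linear codes by a factor
$q^{\Omega(r)}$.  The second view is essential to our proof, and we make no
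claim of such a separation for one view.

Earlier work found close agreement between linear and nonlinear LRCs.
The Singleton-type bound extends to nonlinear codes
\cite{pd,forbes,lwx}.  Westerb\"ack et al.\ extend nonexistence results of
Song et al.\ \cite{song} to almost affine codes, and the matroids they
construct have linear representations \cite{westerback}.  Khabbazian
reduces the one-view linear problem with $\delta=2$ to an extremal problem
on the overlaps of views \cite{khabbazian}; see \cite{cfmst} for general
$\delta$.  The overlap count in Lemma~\ref{lem:views} follows these works.
Linear codes are known to be insufficient in network coding and index
coding \cite{dfz,ls}, where the instance is designed for that purpose.
Here the instance consists only of $(n,d,r,\delta)$, and the linear code
may choose its own views.  We know of no earlier separation of this kind
for LRCs over all large fields.

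The use of noncommuting matrices has a precedent in the almost affine
representation of the non-Pappus matroid \cite{simonis}.  The triangular
rank argument below is due to Lov\'asz \cite{lovasz}.  Related chain
conditions and decompositions of algebraic graphs appear in
\cite{pillay,sudakov}.

Section~\ref{sec:preliminaries} gives the definitions and the upper bound.
Section~\ref{sec:construction} constructs the optimal codes.
Section~\ref{sec:linear} proves the loss for linear codes, and
Section~\ref{sec:explicit} treats explicit parameters.

\section{Two-view locality and the Singleton bound}
\label{sec:preliminaries}

Write $[n]=\{1,\ldots,n\}$, and write $\C|_S$ for the projection of a code
$\C$ onto $S\subseteq[n]$.  Throughout,
\[
 t=r+\delta-1,\qquad \Delta=\delta-1.
\]

\begin{definition}[two-view locality]
\label{def:locality}
A \emph{view} of $\C$ is a set $T\subseteq[n]$ such that $|T|\le t$ and
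$\C|_T$ has at least two words and minimum distance at least $\delta$.
The code has \emph{two-view $(r,\delta)$-locality} if every coordinate $p$
lies in two views whose intersection is $\{p\}$.  The largest size of a
$q$-ary code of length $n$ with this property and with minimum distance at
least $d$ is denoted by $\Mtwo(q,n,d,r,\delta)$.
\end{definition}

A view $T$ has at least $\delta$ coordinates, and any $|T|-\Delta\le r$ of
them determine the others.

\begin{definition}[vector-linear codes]
Let $K$ be any field.  A \emph{$(K,N)$-linear code} is a $K$-subspace
$\C\subseteq(K^N)^n$, regarded as a code over the alphabet $K^N$.  Its
\emph{dimension} is $(\dim_K\C)/N$.  The case $N=1$ gives linear codes.
\end{definition}

\begin{definition}[admissible parameters]
\label{def:admissible}
For an integer $u\ge2$, put
\[
 e=\left\lfloor\frac{(u+1)^2}{4}\right\rfloor,\qquad
 h=\left\lfloor\frac{u^2}{4}\right\rfloor,\qquad
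 k=(u+1)r-e.
\]
The integers $(u,r,\delta,m)$ are \emph{admissible} if
\[
 r>e,\qquad \delta>(k-1)(r-1),\qquad m\ge t.
\]
The associated length and distance are
\begin{equation}
 n=mt,\qquad d=n-k+1-u\Delta.
\label{eq:nd}
\end{equation}
\end{definition}

Since $e\ge u$, admissibility gives $ur<k\le r^2$.  Thus
$u=\lceil k/r\rceil-1$, and \eqref{eq:nd} is the case of equality in the
generalized Singleton bound \cite{prakash}.  The nonlinear form of that
bound is known \cite{lwx}; we include the short proof.

\begin{proposition}[Singleton bound]
\label{prop:singleton}
For admissible parameters, $\Mtwo(q,n,d,r,\delta)\le q^k$.
\end{proposition}

\begin{proof}
Suppose $|\C|>q^k$, and start with $S=\emptyset$.  Repeat the following
step $u$ times.  Add to $S$ every coordinate that it determines, and then
add a view $T$ containing a coordinate outside $S$.  Two codewords agree on
$S$ and differ on $T$, so $|T\setminus S|\ge\delta$.  Hence adding $T$
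multiplies the number of projections by at most
$q^{|T\setminus S|-\Delta}\le q^r$.  Such a view exists at each step
because $ur<k$.

At the end, $|\C|_S|\le q^s$ and $|S|\ge s+u\Delta$ for an integer
$s\le ur$.  There are more than $k-s$ coordinates outside $S$, since
$|\C|>q^k$.  Adding $k-s$ of them gives a set of size at least
$k+u\Delta>n-d$ with at most $q^k$ projections.  Two codewords agree on
this set, contrary to the minimum distance.
\end{proof}

\section{Product codes with partially commuting coefficients}
\label{sec:construction}

Fix admissible parameters and a simple $t$-regular bipartite graph $G$ with
$m$ \emph{rows} and $m$ \emph{columns}, for example a circulant one.  Its
$n$ edges are the coordinates.  A \emph{nonedge} is a row--column pair that
is not an edge.  For a field $K$, put
\[
 H=\bigotimes_{\text{nonedges}}K^2,\qquad N_0=\dim H=2^{m(m-t)}.
\]
For a vertex $a$, let $\mathcal A_a$ be the algebra of operators on $H$
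that act only on the factors whose nonedge contains $a$.  If $ab$ is an
edge, then $\mathcal A_a$ and $\mathcal A_b$ act on different factors and
therefore commute.

Choose $X_{a,1},\ldots,X_{a,r}\in\mathcal A_a$ for each row $a$, and
$Y_{b,1},\ldots,Y_{b,r}\in\mathcal A_b$ for each column $b$.  A message is
an array $f=(f_{ij})\in H^{r\times r}$.  The \emph{data} of row $a$ and of
column $b$ are the $r$-tuples
\[
 x_{a,j}=\sum_iX_{a,i}f_{ij}\quad(j\in[r]),
 \qquad
 y_{b,i}=\sum_jY_{b,j}f_{ij}\quad(i\in[r]).
\]
The symbol on an edge $ab$ is
\begin{equation}
 c_{ab}=\sum_jY_{b,j}x_{a,j}=\sum_iX_{a,i}y_{b,i}\in H.
\label{eq:symbol}
\end{equation}
The two sums agree by commutativity.  Thus the symbol is a function of the
data at either endpoint.

For a vertex set $J$, let $w(J)$ be the number of edges inside $J$.  A
\emph{test} is a pair $(J,E)$, where $|J|=u$ and $E$ is a set of
$r-e+w(J)$ edges with no endpoint in $J$.

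\begin{lemma}[large edge sets]
\label{lem:large-sets}
Let $S$ be a set of $k+u\Delta$ edges that contains no matching of size
$k$.  Then there is a test $(J,E)$ such that $E\subseteq S$ and every
vertex of $J$ meets at least $r$ edges of $S$.
\end{lemma}

\begin{proof}
We have $|S|=ut+r-e>ut$.  By K\H{o}nig's theorem, some $k-1$ vertices
cover $S$.  If fewer than $u$ vertices met at least $r$ edges of $S$, then
$|S|\le(u-1)t+(k-1)(r-1)<ut$.  So choose $J$ to consist of $u$ such
vertices.  Exactly $ut-w(J)$ edges of $G$ meet $J$, which leaves at least
$r-e+w(J)$ edges of $S$ for $E$.
\end{proof}

\begin{lemma}[rank of a test]
\label{lem:test}
Let $K$ be infinite and let $(J,E)$ be a test.  For some choice of the
operators, the linear map sending $f$ to the data of $J$ and the symbols on
$E$ has rank at least $kN_0$.  With scalar operators, its rank can be made
at least $(k-h)N_0$.
\end{lemma}

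\begin{proof}
First take $X_{a,i}=\alpha_{a,i}I$ and $Y_{b,j}=\beta_{b,j}I$, where any
$r$ of the vectors $\alpha_a\in K^r$ are independent, and likewise for the
$\beta_b$.  The rank in question is $N_0$ times the dimension of the
subspace $L\subseteq K^r\otimes K^r$ spanned by
\[
 \alpha_a\otimes K^r\quad(a\in J),\qquad
 K^r\otimes\beta_b\quad(b\in J),\qquad
 \alpha_a\otimes\beta_b\quad(ab\in E).
\]
Suppose $J$ has $u'$ rows and $u''$ columns.  The first two families span a
space of dimension $ur-u'u''$, with quotient $K^{r-u'}\otimes K^{r-u''}$.
Both $u'(u''+1)$ and $(u'+1)u''$ are at most $e$, so
\[
 |E|\le r-e+u'u''\le r-\max\{u',u''\}.
\]
Hence the distinct rows meeting $E$ have independent images in $K^{r-u'}$,
and the same holds for the columns.  The tensors indexed by $E$ are
therefore independent in the quotient, and
\[
 \dim L=ur-u'u''+|E|=k-\bigl(u'u''-w(J)\bigr)\ge k-h.
\]
This proves the second assertion.

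There are exactly $u'u''-w(J)$ nonedges inside $J$.  Since $k\le r^2$, we
can assign to each of them a tensor $\xi^{ab}\otimes\zeta^{ab}$ so that
these tensors and $L$ span a space of dimension $k$.  Let $U_{ab}$ and
$U'_{ab}$ act on the factor indexed by $ab$ as
$\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$.  Their
commutator is invertible in every characteristic.  For $z\in K$, put
\[
 X_{a,i}=\alpha_{a,i}I+z\sum_b\xi^{ab}_iU_{ab},
 \qquad
 Y_{b,j}=\beta_{b,j}I+z\sum_a\zeta^{ab}_jU'_{ab},
\]
where the sums run over nonedges inside $J$.  For such a nonedge,
\[
 \sum_jY_{b,j}x_{a,j}-\sum_iX_{a,i}y_{b,i}
 =z^2\,[U'_{ab},U_{ab}]\sum_{i,j}\xi^{ab}_i\zeta^{ab}_jf_{ij}.
\]
When $z\ne0$, the data of $J$ thus determine
$\sum_{i,j}\xi^{ab}_i\zeta^{ab}_jf_{ij}$, and appending these values does
not change the rank of our map.  The appended map depends polynomially on
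$z$ and has rank $kN_0$ at $z=0$.  It therefore has rank at least $kN_0$
for all but finitely many $z$.
\end{proof}

\begin{theorem}[maximum code size]
\label{thm:construction}
Fix admissible parameters.  For every sufficiently large prime power $q_0$
and $q=q_0^{N_0}$,
\[
 \Mtwo(q,n,d,r,\delta)=q^k,
\]
and an $(\F_{q_0},N_0)$-linear code attains this value.  As $q\to\infty$
through all alphabet sizes, $\Mtwo(q,n,d,r,\delta)=(1-o(1))q^k$.  Over
every sufficiently large finite field there is a two-view linear code with
the same $n,d,r,\delta$ and dimension $k-h$.
\end{theorem}

\begin{proof}
Let $K=\F_{q_0}$.  We choose the operators so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each vertex and any $r$ edges at it, \eqref{eq:symbol} gives an
invertible map from $H^r$, the space of data, to the symbols on these edges.
\item Every symbol is a nonzero function of $f$.
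\item The symbols on each matching of size $k$ have rank $kN_0$.
\item Every test has rank at least $kN_0$.
\end{enumerate}
Each instance of these conditions follows from the nonvanishing of one
minor, which is a polynomial in the entries of the operators.  For each
instance, a suitable minor is a nonzero polynomial, as we may check over
the algebraic closure of $K$.  For (a) and (b), use the scalars in the
proof of Lemma~\ref{lem:test}.  For (c), use scalars for which the $k$
tensors $\alpha_a\otimes\beta_b$ are distinct standard basis tensors.  For
(d), use Lemma~\ref{lem:test}.  The product of these polynomials has degree
bounded independently of $K$, so it has a nonzero value once $q_0$ is
large.

By (a), (c), (d), and Lemma~\ref{lem:large-sets}, the symbols on every set
of $k+u\Delta=n-d+1$ edges have rank at least $kN_0$.  The same polynomial
argument now gives a $kN_0$-dimensional space of messages on which all
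these projections are injective and every symbol is nonzero.  The resulting
code has $q^k$ words and distance at least $d$.  By (a), two codewords that
agree on $r$ edges at a vertex agree on all $t$ edges there.  The edges at
each vertex therefore form a view.  The views at the two endpoints of an
edge share only that edge.  Proposition~\ref{prop:singleton} gives the
matching upper bound.

For arbitrary $q$, take the largest prime $q_0\le q^{1/N_0}$ and embed $H$
in the alphabet.  The prime number theorem gives $q_0^{N_0}=(1-o(1))q$.
For the last assertion, repeat the construction with $H=K$ and scalar
operators, using the second part of Lemma~\ref{lem:test}.
\end{proof}

\section{The dimension loss for linear codes}
\label{sec:linear}

Fix $u$, $r$, $N$, and an integer $g$ such that
\begin{equation}
 1\le g\le r-e,\qquad 3g-2\le h.
\label{eq:g}
\end{equation}
These conditions imply $g\le h\le e$ and
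\begin{equation}
 e+g\le\left\lfloor\frac{(u+1)^2}{3}\right\rfloor.
\label{eq:tripartite}
\end{equation}
For $2\le u\le5$ this is checked directly.  For $u\ge6$ it follows from
\[
 e+g\le\frac{(u+1)^2}{4}+\frac{u^2}{12}+\frac23\le\frac{(u+1)^2-1}{3}.
\]
The right side of \eqref{eq:tripartite} is the number of edges in the
balanced complete tripartite graph on $u+1$ vertices.

\subsection{Views of a large linear code}

Let $\C$ be a $(K,N)$-linear two-view code with admissible parameters,
distance at least $d$, and dimension $\kappa>k-g$.  Note that $\kappa>ur$.
Each coordinate $p$ defines a subspace $W_p$ of the dual space $\C^*$, of
dimension at most $N$.  Define the rank and nullity of $S\subseteq[n]$ by
\[
 \rho(S)=\frac1N\dim\sum_{p\in S}W_p,
 \qquad
 \nu(S)=|S|-\rho(S).
\]
Let $V_a$, $a\in\V$, be the distinct subspaces spanned by views.  For each
$a$, choose one view $T_a$ spanning $V_a$, and define the \emph{flat}
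\[
 F_a=\{p:W_p\subseteq V_a\}\supseteq T_a.
\]
For $J\subseteq\V$, write $F_J=\bigcup_{a\in J}F_a$.  Each flat has rank at
most $r$, so $|\V|\ge u+1$.

\begin{lemma}[overlaps and nullities]
\label{lem:views}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For distinct $a_1,\ldots,a_{u+1}\in\V$, the numbers
\[
 \sigma_i=t-\bigl|T_{a_i}\setminus(F_{a_1}\cup\cdots\cup F_{a_{i-1}})\bigr|
\]
satisfy $\sum_i\sigma_i\le e+g-1$.  Moreover, $\kappa\le(u+1)r$.
\item If $|J|=u$, then $u\Delta\le\nu(F_J)<u\Delta+g$.
\item $|F_a\setminus T_a|\le g-1$, and $|F_a\cap F_b|<2r$ for $a\ne b$.
\item Every coordinate lies in at least two flats.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $r$ coordinates of a view span the same space as the whole view.  Hence
$|T_a\cap T_b|\le r-1$ for $a\ne b$, and $u+1$ of the chosen views cover at
least $(u+1)\delta-\binom{u+1}2(r-1)$ coordinates.  This exceeds
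$n-d=k-1+u\Delta$, because $k-1\ge ur$ and $r-1\ge u$ give
\[
 \delta>(k-1)(r-1)\ge k-1-u+u(r-1)^2\ge k-1-u+\binom{u+1}2(r-1).
\]
These views therefore have rank $\kappa$.  Adding $F_{a_i}$ to the earlier
flats increases the rank by at most $\max\{0,r-\sigma_i\}$, since any
$\Delta$ coordinates of $T_{a_i}$ are determined by the rest.  Thus
\[
 (u+1)r-(e+g)<\kappa\le(u+1)r-\sum_i\min\{r,\sigma_i\}.
\]
As $e+g\le r$, this proves (a).

In particular, every $\sigma_i$ is less than $r$.  So each successive flat
adds at least $\Delta$ to the nullity, and
\begin{equation}
 \nu(F_J)\ge u\Delta+|F_a\setminus T_a|\qquad(|J|=u,\ a\in J),
\label{eq:nullity}
\end{equation}
by taking $a$ first.  On the other hand, $\rho(F_J)\le ur<\kappa$.  We can
add $\lceil\kappa-\rho(F_J)\rceil-1$ coordinates to $F_J$ while keeping its
rank below $\kappa$, and the resulting set has size at most $n-d$.  Hence
$\nu(F_J)\le u\Delta+k-\kappa<u\Delta+g$.  This proves (b) and, with
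\eqref{eq:nullity}, the first part of (c).  Part (a) gives
$|F_a\cap T_b|<r$, which proves the second part.

Finally, the two views of a coordinate cover at least $2\delta-1>t+g-1$
coordinates.  By (c) they do not lie in one flat, which proves (d).
\end{proof}

\subsection{Ladders and rational densities}

A \emph{ladder} of length $\ell$ in a graph is a sequence of vertices
$a_1,b_1,\ldots,a_\ell,b_\ell$, not necessarily distinct, such that $a_i$
is not adjacent to $b_i$, and $a_i$ is adjacent to $b_j$ whenever $i<j$.

\begin{lemma}[rational density]
\label{lem:rational}
Let $c>0$, and let $\Gamma_1,\Gamma_2,\ldots$ be finite graphs with no
ladder of a fixed length $\ell$.  Suppose that, outside a fraction $o(1)$
of the vertices, the degrees of $\Gamma_j$ are uniformly
$(c+o(1))|\Gamma_j|$.  Then $c$ is rational.
\end{lemma}

\begin{proof}
Call a vertex set \emph{closed} if it is an intersection of neighborhoods;
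this includes the whole vertex set.  Suppose
$Q_0\supsetneq\cdots\supsetneq Q_\ell$ are closed.  Choose
$b_i\in Q_{i-1}\setminus Q_i$, and choose $a_i$ adjacent to all of $Q_i$
but not to $b_i$.  This is a ladder.  So a chain of closed sets has at most
$\ell$ members.

Fix a nonprincipal ultrafilter on the indices $j$.  From now on, vertices
and sets mean sequences of vertices and sets, one from each $\Gamma_j$.
A relation holds if it holds on a set of indices in the ultrafilter.  Let
$\lambda(U)$ be the limit of $|U_j|/|\Gamma_j|$ along the ultrafilter.
Then $\lambda$ is a finitely additive probability measure, and the bound on
chains remains valid.  Call a closed set a \emph{core} if it has measure
$c$ and all its proper closed subsets have smaller measure.

We claim that there are only finitely many cores.  Otherwise, let $Q$ be
maximal among the closed sets contained in infinitely many cores.  Some
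core contains $Q$ properly, so $\lambda(Q)<c$.  Every closed set properly
containing $Q$ lies in only finitely many cores.  We can therefore choose
cores $U_1,U_2,\ldots$ containing $Q$ so that $U_i$ contains no
intersection of earlier ones other than $Q$.  Successive intersections of
these cores decrease strictly until they reach $Q$.  By the bound on
chains, any $\ell$ of them intersect in $Q$.  The sets $U_i\setminus Q$
thus have the same positive measure and cover each vertex fewer than $\ell$
times.  This is impossible, and the claim follows.

List the cores as $U_1,\ldots,U_s$.  Let $W$ be the set of measure one on
which the degree hypothesis holds.  The neighborhood of $a\in W$ has
measure $c$, so it contains a core.  This core is unique, since two such
cores would intersect in measure $c$.  Hence the sets
\[
 A_i=\{a\in W:a\text{ is adjacent to all of }U_i\}
\]
partition $W$.  Put $x_i=\lambda(A_i)$, and discard the indices with
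$x_i=0$.

Suppose $b\in U_i\cap A_j$.  Then $A_i$ lies in the neighborhood of $b$,
which differs from $U_j$ by a null set.  So $\lambda(U_j\cap A_i)=x_i>0$,
and the same argument then gives $\lambda(U_i\cap A_j)=x_j$.  Consequently
there is a symmetric $0$--$1$ matrix $P$ with
$\lambda(U_i\cap A_j)=P_{ij}x_j$, and $Px=c\mathbf1$.  The rational system
$Pz=\mathbf1$ has the real solution $x/c$, so it has a rational solution
$z$.  Then
\[
 1=x^{\mathsf T}\mathbf1=x^{\mathsf T}Pz=c\sum_iz_i,
\]
and $c$ is rational.
\end{proof}

\subsection{The graph of a large linear code}

\begin{theorem}[dimension loss]
\label{thm:loss}
Fix $u\ge2$, $r$, $N$, and $g$ satisfying \eqref{eq:g}.  Consider a
sequence of admissible parameters in which $t\to\infty$ and $m/t$ tends to
an irrational number $\gamma$.  For all but finitely many members of the
sequence, and for every field $K$, every $(K,N)$-linear two-view code with
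these parameters has dimension at most $k-g$.
\end{theorem}

\begin{proof}
Suppose not, and pass to a subsequence with codes of dimension greater than
$k-g$.  We construct graphs to which Lemma~\ref{lem:rational} applies with
$c=1/(2\gamma)$.  Fix a small $\beta>0$, then $\eta\in(0,\beta)$ small in
terms of $\beta$, and then take $t$ large.  Implied constants depend only
on $u,r,N,\gamma$.

\medskip\noindent\textbf{Step 1: generic classes.}
Choose $\V'\subseteq\V$ of size $s=\min\{|\V|,3m\}$.  Parts (c) and (d) of
Lemma~\ref{lem:views} give
\begin{equation}
 |\V|\ge\frac{2n}{t+g-1}=2m-O(1),
\label{eq:flat-count}
\end{equation}
so $s=\Theta(t)$.  Embed $\C^*$ in $K^{N(u+1)r}$, and represent each $V_a$
as the column space of a matrix with $Nr$ columns.  Let
$\varphi_a\in K^\Lambda$ list all minors of this matrix, including the
empty minor $1$.  Here $\Lambda=O(1)$.  By Laplace expansion, a minor of a
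concatenation of such matrices is a multilinear function of the
corresponding vectors $\varphi_a$.

Call $A\subseteq\V'$ \emph{generic} if every subspace of $K^\Lambda$
containing $\varphi_a$ for more than $\eta|A|$ members of $A$ contains it
for all of them.  Every nonempty set has a generic subset of relative size
at least $\eta^\Lambda$: if it is not generic, restrict to a violating
subspace, which lowers the dimension of the span.  The pair
$(\dim V_a,|F_a|)$ takes $O(1)$ values.  By repeated extraction, we can
partition all but $\eta s$ members of $\V'$ into generic \emph{classes}, on
each of which this pair is constant.  The class sizes tend to infinity
with $t$.

For a class $A$ and $a\in A$, put
\[
 Z_A=\bigcap_{b\in A}F_b,\qquad P_a=T_a\setminus Z_A.
\]
Lemma~\ref{lem:views}(c) gives $|Z_A|<2r$ and $|F_a\setminus P_a|<3r$.
Because $\dim V_a$ is constant on $A$, the condition $W_p\subseteq V_a$ is
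a system of homogeneous linear equations in $\varphi_a$.  Hence
\begin{equation}
 |\{a\in A:p\in F_a\}|\le\eta|A|\qquad(p\notin Z_A).
\label{eq:moving}
\end{equation}
For distinct classified $a,b$, put $\mu(a,b)=|P_a\cap P_b|$, and call them
\emph{joined} if $\mu(a,b)>0$.  Let $\mu(J)$ be the sum of $\mu$ over the
unordered pairs in $J$.

\medskip\noindent\textbf{Step 2: clean samples.}
Draw $O(1)$ members $a_i$ independently and uniformly from prescribed
classes $A_i$, which may repeat.  Call the sample \emph{clean} if
\begin{enumerate}[label=(\alph*)]
\item its members are distinct;
\item the union of the flats of every subsample has the largest rank
possible for members of the prescribed classes;
\item $(F_{a_j}\setminus P_{a_j})\cap F_{a_i}\subseteq Z_{A_i}$ whenever
$i\ne j$;
\item no coordinate lies in three of the sets $P_{a_i}$.
\end{enumerate}
A sample is clean with probability $1-O(\eta)-o(1)$.  Indeed, (a) fails
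with probability $o(1)$.  For (b), start with a tuple of largest rank and a
nonzero minor witnessing it.  Replace its members by random ones, one at a
time.  By multilinearity and genericity, each replacement makes the minor
vanish with probability at most $\eta$.  For (c) and (d), apply
\eqref{eq:moving} to the $O(1)$ coordinates of $F_{a_j}\setminus P_{a_j}$
and of $P_{a_i}\cap P_{a_j}$.

Let $J$ be a subsample of a clean sample.  By (c), the set
$F_{a_i}\setminus Z_{A_i}$ avoids every $Z_{A_j}$, and it meets
$F_{a_j}\setminus Z_{A_j}$ in exactly $P_{a_i}\cap P_{a_j}$ for $j\ne i$.
With (d), this gives
\begin{equation}
 |F_J|=\Bigl|\bigcup_{a_i\in J}Z_{A_i}\Bigr|
 +\sum_{a_i\in J}\bigl(|F_{a_i}|-|Z_{A_i}|\bigr)-\mu(J).
\label{eq:union}
\end{equation}
Only the last term depends on the members rather than their classes.  Also,
each coordinate counted by $\mu(J)$ contributes to one of the numbers
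$\sigma_i$ in Lemma~\ref{lem:views}(a).  Thus
\begin{equation}
 \mu(J)\le e+g-1\qquad(|J|=u+1).
\label{eq:overlap}
\end{equation}

\medskip\noindent\textbf{Step 3: dense and sparse pairs.}
Let $A,B$ be classes, possibly equal.  We claim that the fraction of joined
pairs in $A\times B$ is at most $\beta$ or at least $1-\beta$.  We use the
following consequence of Jensen's inequality.  If a relation has density at
least $\beta$ in $A\times B$, then independent samples of sizes $R$ and
$R'$ from $A$ and $B$ satisfy it on all $RR'$ pairs with probability at
least $\beta^{RR'}$.

Suppose the claim fails, and let $R$ be the Ramsey number $R(u+1,u+1)$.
Draw two groups of $R$ members from $A$ and two from $B$.  With probability
at least $\beta^{2R^2}$, all pairs between the first groups are joined and
no pair between the second groups is joined.  Since $\eta$ is small, some
such sample is clean.  By \eqref{eq:tripartite} and \eqref{eq:overlap}, it
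has no $u+1$ pairwise joined members.  So each group contains $u+1$ members
no two of which are joined.

Put $u_1=\lfloor u/2\rfloor$ and $u_2=\lceil u/2\rceil$, so that
$u_1u_2=h$.  We obtain subsamples $J_1,J_0$, each with $u_1$ members drawn
from $A$ and $u_2$ from $B$, such that $\mu(J_1)\ge h$ and $\mu(J_0)=0$.
They have the same rank by (b).  Equation \eqref{eq:union} gives
\[
 \nu(F_{J_0})-\nu(F_{J_1})\ge h\ge g,
\]
contrary to Lemma~\ref{lem:views}(b).  This proves the claim.

Similarly, at most a fraction $\beta$ of the pairs in $A\times B$ have
$\mu(a,b)\ge2$.  Otherwise a clean sample with $\lceil(u+1)/2\rceil$
members from $A$ and $\lfloor(u+1)/2\rfloor$ from $B$ would have
$\mu(J)\ge2e\ge e+g$.

Call $(A,B)$ \emph{dense} if at least a fraction $1-\beta$ of its pairs are
joined.  For any prescribed list of at most $u+1$ classes, a union bound
gives a clean sample in which two members are joined exactly when their
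classes form a dense pair.  Call such a sample \emph{typical}.  By
\eqref{eq:tripartite} and \eqref{eq:overlap}, no three classes, distinct or
not, are pairwise dense.  In particular, $(A,A)$ is never dense.  Let
$\Gamma$ be the graph on the classified members of $\V'$ in which two
vertices are adjacent when their classes form a dense pair.  It is
triangle-free.

\medskip\noindent\textbf{Step 4: degrees.}
Let $D_p$ be the number of classified $a$ with $p\in P_a$.  If $D_p\ge3$,
then at least a third of the pairs among these vertices are nonadjacent,
because $\Gamma$ is triangle-free.  There are $O(\beta t^2)$ nonadjacent
joined pairs, and each shares $O(1)$ coordinates.  Therefore
\begin{equation}
 \sum_{p:D_p\ge3}D_p\le\sum_{p:D_p\ge3}\binom{D_p}2=O(\beta t^2).
\label{eq:triple}
\end{equation}
Since $|P_a|=t-O(1)$, we have $\sum_pD_p=st-O(\beta t^2)$.  With
\eqref{eq:triple}, this gives $s\le2m+O(\beta t)$.  So $s<3m$ and
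$\V'=\V$.  Now \eqref{eq:flat-count} gives
\[
 |\Gamma|=2m+O(\beta t),\qquad \sum_pD_p=2n+O(\beta t^2).
\]
By \eqref{eq:triple} again, $D_p=2$ for all but $O(\beta t^2)$ coordinates.

Let $D(a)\le t$ be the number of $p\in P_a$ with $D_p=2$.  We have shown
that $\sum_a(t-D(a))=O(\beta t^2)$.  By Step 3, $\mu(a,b)$ equals the
adjacency indicator of $\Gamma$ for all but $O(\beta t^2)$ pairs.  By
\eqref{eq:triple}, only $O(\beta t^2)$ pairs share a coordinate with
$D_p\ge3$.  Since $\mu$ is bounded, it follows that
\begin{equation}
 \sum_a|\deg_\Gamma(a)-t|=O(\beta t^2).
\label{eq:regular}
\end{equation}

\medskip\noindent\textbf{Step 5: ladders.}
Call a class \emph{active} if it belongs to a dense pair.  Let $(A,B)$ be
dense.  Take a typical sample with $\lceil(u+1)/2\rceil\ge2$ members from
$A$, listed first, and $\lfloor(u+1)/2\rfloor$ from $B$.  It has
$\mu(J)\ge e$.  The coordinates of $T_{a_2}\cap Z_A$ contribute to
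$\sigma_2$ in addition to those counted by $\mu(J)$.  Hence
$|T_{a_2}\cap Z_A|\le g-1$.  With Lemma~\ref{lem:views}(c), every active
class therefore satisfies
\begin{equation}
 |Z_A|\le2g-2.
\label{eq:base}
\end{equation}

For $i=1,2$, put $f_i(A)=u_i|F_a|-(u_i-1)|Z_A|$, where $a\in A$.  Let
$\rho^*(A,B)$ be the largest rank of a union of $u_1$ flats from $A$ and
$u_2$ flats from $B$.  We claim that, for active $A,B$,
\begin{equation}
 (A,B)\text{ is dense}
 \iff
 \rho^*(A,B)\le f_1(A)+f_2(B)-u\Delta-h.
\label{eq:criterion}
\end{equation}
For a typical sample $J$ of this shape, \eqref{eq:union} gives
\[
 \rho^*(A,B)=f_1(A)+f_2(B)-|Z_A\cap Z_B|-\mu(J)-\nu(F_J).
\]
If the pair is dense, then $\mu(J)\ge h$ and $\nu(F_J)\ge u\Delta$.  If it
is not, then $\mu(J)=0$, and \eqref{eq:g}, \eqref{eq:base}, and
Lemma~\ref{lem:views}(b) give
\[
 |Z_A\cap Z_B|+\nu(F_J)<u\Delta+3g-2\le u\Delta+h.
\]
This proves \eqref{eq:criterion}.

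Consider a ladder in $\Gamma$.  After its first and last pairs are removed,
all its vertices lie in active classes.  The labels $f_1,f_2$ take $O(1)$
values.  It thus suffices to bound the length of a ladder, with classes
$A_i,B_i$, for which the right side of the inequality in
\eqref{eq:criterion} is a constant $\theta$.

For each $i$, choose $\mathbf a_i\in A_i^{u_1}$ and
$\mathbf b_i\in B_i^{u_2}$ whose flats have joint rank greater than
$\theta$.  Choose a minor $\Phi_i$ of order greater than $N\theta$ with
$\Phi_i(\mathbf a_i,\mathbf b_i)\ne0$.  By \eqref{eq:criterion},
$\Phi_i(\mathbf a_i,\mathbf b_j)=0$ for $i<j$.  The matrix
$(\Phi_i(\mathbf a_i,\mathbf b_j))_{i,j}$ is therefore nonsingular.  By
multilinearity, its rows arise from linear functionals on
$(K^\Lambda)^{\otimes u_2}$, so its order is at most $\Lambda^{u_2}$.
Hence all ladders in $\Gamma$ have length $O(1)$, independently of
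$\beta$ and $\eta$.

\medskip
Finally, let $\beta\to0$ sufficiently slowly along the sequence.  Then
$|\Gamma|=(2\gamma+o(1))t$.  By \eqref{eq:regular} and Markov's
inequality, Lemma~\ref{lem:rational} applies with $c=1/(2\gamma)$.  This
contradicts the irrationality of $\gamma$.
\end{proof}

\begin{corollary}[the gap at almost all admissible lengths]
\label{cor:gap}
Fix $r\ge3$, $N\ge1$, and $C>1$.  Let $u\ge2$ be the largest integer for
which $e+\lceil h/3\rceil\le r$, and put $g=\lceil h/3\rceil$.  As
$\delta\to\infty$, the following hold for all but $o(t)$ integers
$m\in[t,Ct]$, with $n,d$ as in \eqref{eq:nd}.
\begin{enumerate}[label=(\alph*)]
\item $\Mtwo(q,n,d,r,\delta)=(1-o(1))q^k$ as $q\to\infty$.
\item Over every field $K$, every $(K,N)$-linear two-view code has
dimension at most $k-g$.
\item Over every sufficiently large finite field, some linear two-view code
has dimension at least $k-3g$.
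\end{enumerate}
Here $g\ge1$, and $g=(\frac14-o(1))r$ as $r\to\infty$.
\end{corollary}

\begin{proof}
Parts (a) and (c) follow from Theorem~\ref{thm:construction}.  For (b),
consider the limit points, as $t\to\infty$, of the ratios $m/t$ for which
it fails.  They form a compact set of rational numbers, by
Theorem~\ref{thm:loss}.  Such a set is covered by finitely many open
intervals of arbitrarily small total length, and these intervals contain
all failing ratios once $t$ is large.  So there are $o(t)$ failures.
Lastly, $r=(\frac13+o(1))u^2$ and $g=(\frac1{12}+o(1))u^2$.
\end{proof}

\section{Explicit finite-length separations}
\label{sec:explicit}

For $u=2$, the views of a linear code meeting the Singleton bound can be
described exactly, and no limit is needed.

\begin{theorem}[exact maximum linear dimensions]
\label{thm:explicit}
Let $(2,r,\delta,m)$ be admissible, so that $r\ge3$ and $k=3r-2$.  Suppose
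\begin{equation}
 0<\left(\binom{2r}{r}-1\right)(m-t)<t.
\label{eq:explicit}
\end{equation}
Then every two-view linear code with these parameters, over any field, has
dimension at most $k-1$.  Dimension $k-1$ is attained over every
sufficiently large finite field.
\end{theorem}

\begin{proof}
Attainment is Theorem~\ref{thm:construction} with $h=1$.  Suppose a linear
code has dimension at least $k$, and apply Lemma~\ref{lem:views} with
$g=1$.  Then $F_a=T_a$, every coordinate lies in at least two of these
views, and
\begin{equation}
 \rho(T_a\cup T_b)=|T_a\cup T_b|-2\Delta,
 \qquad
 |T_a\cup T_b\cup T_c|\ge3t-2
\label{eq:exact-views}
\end{equation}
for distinct $a,b,c$.

Whenever $T_b$ meets $T_a$, a third view meets $T_a$ outside $T_b$.  The
inequality in \eqref{eq:exact-views} therefore forces $|T_a|=t$ and
$|T_a\cap T_b|\le1$.  It also excludes \emph{triangles}, meaning three
views that meet pairwise in three distinct coordinates.

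Let $s=|\V|$, and let $D_p\ge2$ be the number of views $T_a$ containing
$p$.  The views meeting $T_a$ are pairwise disjoint outside $T_a$, so
\[
 t+(t-1)\sum_{p\in T_a}(D_p-1)\le mt.
\]
Sum over $a$, and use $\sum_pD_p=st$ and $\sum_pD_p^2\ge(st)^2/n$.  This
gives
\[
 s\le m\left(1+\frac{m-1}{t-1}\right)<3t,
\]
where the last step uses $m-t\le(t-1)/19$, a consequence of
\eqref{eq:explicit}.  Suppose three views shared a coordinate.  Each of
their other $3(t-1)$ coordinates would lie in a further view.  These
further views would be distinct, since there are no triangles, and so
$s\ge3t$.  Hence every $D_p$ equals two.

The views and coordinates thus form a triangle-free $t$-regular simple
graph on $2m$ vertices.  By the Andr\'asfai--Erd\H{o}s--S\'os theorem
\cite{aes}, a triangle-free graph whose minimum degree exceeds $2/5$ of its
order is bipartite.  So our graph has two sides of size $m$, and each
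vertex has $m-t>0$ nonneighbors on the opposite side.

Put $\ell=\binom{2r}{r}+1$.  For $i=1,\ldots,\ell$, choose $b_i$ on the
second side adjacent to $a_1,\ldots,a_{i-1}$, and then $a_i$ on the first
side not adjacent to $b_i$.  This is possible because $(\ell-1)(m-t)<m$.
By \eqref{eq:exact-views},
\[
 \dim(V_{a_i}+V_{b_i})=2r,
 \qquad
 \dim(V_{a_i}+V_{b_j})=2r-1\quad(i<j).
\]
After extending the field, project to a $2r$-dimensional space injectively
on every $V_{a_i}+V_{b_i}$.  The determinants formed from bases of
$V_{a_i}$ and $V_{b_j}$ are the entries of a nonsingular triangular matrix
of order $\ell$.  By Laplace expansion, that matrix has rank at most
$\binom{2r}{r}$, a contradiction.
\end{proof}

Table~\ref{tab:explicit} lists instances of
Theorems~\ref{thm:construction} and~\ref{thm:explicit}.  In the first row,
the optimal code is built on $K_{21,21}$ with a perfect matching removed.

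\begin{table}[!t]
\caption{Maximum sizes of two-view codes as $q\to\infty$.}
\label{tab:explicit}
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$(n,d,r,\delta)$ & $(t,m)$ & All codes & Linear codes\\
\midrule
$(420,380,3,18)$ & $(20,21)$ & $(1-o(1))q^{7}$ & $q^{6}$\\
$(1599,1521,3,37)$ & $(39,41)$ & $(1-o(1))q^{7}$ & $q^{6}$\\
$(4970,4829,4,67)$ & $(70,71)$ & $(1-o(1))q^{10}$ & $q^{9}$\\
$(63756,63250,5,248)$ & $(252,253)$ & $(1-o(1))q^{13}$ & $q^{12}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

With two recovery views, no choice of field makes linear codes optimal in
general.  For the admissible parameters, the Singleton bound is the
asymptotic maximum size.  For suitable distances and large $\delta$, linear
codes miss it by $\Theta(r)$ symbols at almost all admissible lengths of
order $t^2$.  No fixed symbol dimension removes this loss.  Upper bounds
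that hold without linearity therefore cannot determine the largest linear
dimension in this range.

Our alphabets are very large, and the least symbol dimension needed to
attain the bound is not determined here.  The proofs also use both a large
local distance and a second view.  Whether nonlinear codes can beat linear
codes over all large fields with one view, or with two views and
$\delta=2$, is not settled by these results.

\begin{thebibliography}{99}

\bibitem{gopalan}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of
codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{prakash}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear
codes with a local-error-correction property,'' in \emph{Proc. IEEE ISIT},
2012.

\bibitem{rawat}
A.~S. Rawat, D.~S. Papailiopoulos, A.~G. Dimakis, and S.~Vishwanath,
``Locality and availability in distributed storage,'' \emph{IEEE Trans.
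Inf. Theory}, vol.~62, 2016.

\bibitem{tbf}
I.~Tamo, A.~Barg, and A.~Frolov, ``Bounds on the parameters of locally
recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{cmst}
H.~Cai, Y.~Miao, M.~Schwartz, and X.~Tang, ``On optimal locally repairable
codes with multiple disjoint repair sets,'' \emph{IEEE Trans. Inf. Theory},
vol.~66, 2020.

\bibitem{lwx}
S.~Li, H.~Wei, and M.~Xiong, ``Moment-based linear programming bounds for
locally recoverable codes,'' arXiv:2608.05758, 2026.

\bibitem{kx}
M.-H. Kang and M.~Xiong, ``Linear programming bounds for locally recovery
codes II,'' arXiv:2609.16044, 2026.

\bibitem{kxhl}
M.-H. Kang, M.~Xiong, Y.~H. Hsieh, and P.-W. Lai, ``Multi-view block
distance distributions and linear programming bounds for locally
recoverable codes with availability,'' arXiv:2609.39230, 2026.

\bibitem{pd}
D.~S. Papailiopoulos and A.~G. Dimakis, ``Locally repairable codes,''
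\emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{forbes}
M.~Forbes and S.~Yekhanin, ``On the locality of codeword symbols in
non-linear codes,'' \emph{Discrete Math.}, vol.~324, 2014.

\bibitem{song}
W.~Song, S.~H. Dau, C.~Yuen, and T.~J. Li, ``Optimal locally repairable
linear codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, 2014.

\bibitem{westerback}
T.~Westerb\"ack, R.~Freij-Hollanti, T.~Ernvall, and C.~Hollanti, ``On the
combinatorics of locally repairable codes via matroid theory,'' \emph{IEEE
Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{khabbazian}
M.~Khabbazian, ``On finding the largest minimum distance of locally
recoverable codes,'' arXiv:1809.09227, 2018.

\bibitem{cfmst}
H.~Cai, C.~Fan, Y.~Miao, M.~Schwartz, and X.~Tang, ``Optimal locally
repairable codes: An improved bound and constructions,''
arXiv:2011.04966, 2020.

\bibitem{dfz}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding
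in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
2005.

\bibitem{ls}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear
optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{simonis}
J.~Simonis and A.~Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes
Cryptogr.}, vol.~14, 1998.

\bibitem{lovasz}
L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in
\emph{Combinatorial Surveys}, Academic Press, 1977.

\bibitem{pillay}
A.~Pillay and G.~Srour, ``Closed sets and chain conditions in stable
theories,'' \emph{J. Symbolic Logic}, vol.~49, 1984.

\bibitem{sudakov}
B.~Sudakov and I.~Tomon, ``Ramsey properties of algebraic graphs and
hypergraphs,'' \emph{Forum Math. Sigma}, vol.~10, 2022.

\bibitem{aes}
B.~Andr\'asfai, P.~Erd\H{o}s, and V.~T. S\'os, ``On the connection between
chromatic number, maximal clique and minimal degree of a graph,''
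\emph{Discrete Math.}, vol.~8, 1974.

\end{thebibliography}

\end{document}
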